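\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Xu}{\mathcal{X}_u}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{Safety Verification via Occupation Measures with Gaussian Initial States: Sharp Rates and Nonconvergence for Polynomial Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Chen and Preciado bound the expected time that a polynomial system spends in an unsafe region by a hierarchy of semidefinite programs on a compact state space. We study how far their convergence theorem extends when the state is unconstrained and the initial distribution has unbounded support. For the oscillator $\ddot q=-U'(q)$, with a confining polynomial potential and a nondegenerate Gaussian initial state, we find the exact order of the error. For every horizon and every compact, regularly described unsafe region with nonempty interior, the error at order $r$ is $\Theta(r^{-1/2})$ if $\deg U=2$ and $\Theta(1/\log r)$ if $\deg U=4$. If $\deg U\ge6$, the hierarchy does not converge to the expected time, although the underlying linear program remains exact. This failure occurs for every nontrivial unsafe region. We also give the sharp rate for initial densities of type $\exp(-|\x|^\alpha)$. The upper bounds hold in any dimension, under a sum-of-squares Lyapunov condition and a moment condition.
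\end{abstract}

\section{Introduction}
Many systems can tolerate a hazard for a limited time, so the time spent in an unsafe region is a useful measure of risk. Chen, Chen and Preciado~\cite{ccp} express the expectation of this time as a linear program (LP) over occupation measures. They combine the Liouville equation~\cite{lhpt} with the volume method of~\cite{hls}, and obtain semidefinite programs (SDPs) whose values decrease to the expected time. Their state space is compact. This excludes the most common model of an uncertain initial state, the Gaussian distribution.

Related work follows two lines. The first keeps compactness and quantifies convergence. A doubly logarithmic rate for volume computation~\cite{kh} was improved to a polynomial rate in~\cite{stl}, which also treats optimal control. Optimal worst-case rates for polynomial optimization are announced in~\cite{opt}.

The second line drops compactness. Lasserre~\cite{lasserre} proved that the static volume hierarchy converges for Gaussian measures, and more generally under Carleman's condition. For polynomial optimization on $\R^n$, rates for the Gaussian measure-based hierarchy appear in~\cite{gkk}. Slot and Wiedmer~\cite{sw} showed that its push-forward variant can fail to converge. This is the negative result closest to ours. It is related to Berg's observation~\cite{berg} that the cube of a Gaussian variable is not determined by its moments. For dynamical systems, bounds on extreme events need not be sharp on noncompact domains~\cite{fg}. Covella and Fantuzzi~\cite{cf} compute bounds on expectations without state constraints, but their convergence theorem requires compactness.

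In view of~\cite{lasserre}, one might expect the hierarchy of~\cite{ccp} to converge for Gaussian initial states whenever the dynamics are tame. We show that this is false for conservative oscillators with one degree of freedom. In contrast with~\cite{sw}, the relaxation keeps all variables. Moreover, the flow is an area-preserving analytic diffeomorphism and all trajectories are bounded.

We make three contributions. First, we prove lower bounds for the oscillator $\ddot q=-U'(q)$ with $\deg U=2k$ and an initial density of type $\exp(-|\x|^\alpha)$. They apply to all polynomial certificates, whether or not these are sums of squares (SOS). Second, we prove convergence, with a rate, for unconstrained systems in any dimension under Assumption~\ref{as:lyap} below. For oscillators and regular unsafe regions (Definition~\ref{def:reg}) the two bounds match:
\begin{equation}\label{eq:main}
\text{error at order }r\ \asymp\ \Big(\sum_{j=1}^r j^{-k/\alpha}\Big)^{-1}.
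\end{equation}
Third, when $\alpha<k$ we show that convergence fails for every nontrivial unsafe region, and we bound from below the cost of restoring compactness by truncation. We are not aware of earlier convergence or nonconvergence results for this hierarchy with initial distributions of unbounded support.

The proofs adapt ideas from weighted polynomial approximation. Harmonic estimates outside a sparse union of intervals, and their use in Bernstein's approximation problem, go back to Benedicks~\cite{ben}; see also~\cite{bs}. Our local estimate is of the kind used by Kovrijkine~\cite{kov}. Logarithmic approximation rates for the weight $e^{-|s|}$ are due to Freud, Giroux and Rahman~\cite{fgr}. Quantitative approximation of band-limited functions under Carleman's condition is developed in~\cite{kw}, and the Meixner--Pollaczek generating function is used for a related purpose in~\cite{bk}.

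Section~II states the problem. Section~III gives the lower bounds and Section~IV the upper bounds. Section~V contains examples, and Section~VI concludes. The longer proofs are in the appendices.

\textbf{Notations:} We write $\R[\x]_r$ for the polynomials of degree at most $r$, $\one_S$ for the indicator of $S$, and $\br{s}=2+|s|$. The positive constants $c,C$ may change from line to line. They may depend on the problem data, but never on $r$. We write $a\asymp b$ if $cb\le a\le Cb$. For $\gamma>0$ and $r\ge2$, let
\[
\tau_\gamma(r)=\sum_{j=1}^r j^{-1/\gamma}\asymp
\begin{cases} r^{1-1/\gamma},&\gamma>1,\\ \log r,&\gamma=1,\\ 1,&\gamma<1.\end{cases}
\]

\section{Problem Statement}
Let $\dot\x=f(\x)$ be a polynomial system on $\R^n$ whose flow $\Phi_t$ is defined for all $t\in\R$. Fix a horizon $T>0$, an initial probability distribution $\mu_0$, and an unsafe region
\[
\Xu=\{\x\in\R^n\mid g_i(\x)\ge0,\ i=1,\dots,n_u\},
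\]
where the $g_i$ are nonzero polynomials. The average occupation measure $\mu$ and the expected unsafe time $p^\star$ are given by
\[
\int F\,d\mu=\int\!\!\int_0^TF(t,\Phi_t\x)\,dt\,d\mu_0(\x),\qquad p^\star=\mu([0,T]\times\Xu).
\]
Put $\cL v=\partial_tv+f\cdot\nabla_\x v$. The LP of~\cite{ccp} maximizes the mass of a measure on $[0,T]\times\Xu$ that is dominated by a solution of the Liouville equation. With compactly supported $C^1$ test functions, this LP remains exact on $\R^n$. Indeed, for such a function $F$, testing with $v(t,\x)=\int_t^TF(s,\Phi_{s-t}\x)\,ds$ determines $\int F\,d\mu$.

Let $\Sigma_{2r}$ be the cone of SOS polynomials in $\R[\x]_{2r}$. Let $Q_{2r}$ consist of the polynomials $s_0+t(T-t)s_1$, where $s_0,s_1$ are SOS in $(t,\x)$ and both summands have degree at most $2r$. Define $Q^u_{2r}$ in the same way, with the additional generators $g_i$. Without state constraints, the SOS program of~\cite{ccp} is
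\[
\mathtt D_r:\quad d_r^\star=\inf_{v,w\in\R[t,\x]_{2r}}\int v(0,\cdot)\,d\mu_0
\quad\text{s.t.}\quad w-1\in Q^u_{2r},\quad w\in Q_{2r},\quad -\cL v-w\in Q_{2r},\quad v(T,\cdot)\in\Sigma_{2r}.
\]
It is dual to the moment relaxation $\mathtt P_r$. The value $p_r^\star$ of $\mathtt P_r$ is the supremum of $\widetilde\Lambda(1)$ over linear functionals $\widetilde\Lambda,\widehat\Lambda,\Lambda_T$ that are nonnegative on $Q^u_{2r},Q_{2r},\Sigma_{2r}$, respectively, and for which $\Lambda=\widetilde\Lambda+\widehat\Lambda$ satisfies
\begin{equation}\label{eq:liou}
\Lambda_T(v(T,\cdot))-\Lambda(\cL v)=\int v(0,\cdot)\,d\mu_0\qquad\text{whenever }v,\cL v\in\R[t,\x]_{2r}.
\end{equation}

Throughout, $r$ is sufficiently large. Under either assumption below all moments are finite, and $p^\star\le p_r^\star\le d_r^\star\le T$. Suppose that $\mu_0$ has a positive density and that $\Xu$ and its complement have nonempty interior. Then the true moments are strictly feasible for $\mathtt P_r$, so $p_r^\star=d_r^\star$ by Slater's condition, as in~\cite{ccp}.

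\begin{problem}
Decide whether $d_r^\star\to p^\star$ when $\mu_0$ has unbounded support, and find the order of $d_r^\star-p^\star$.
\end{problem}

We solve this problem for the following regions and systems.

\begin{define}\label{def:reg}
The region $\Xu$ has a \emph{ball constraint} if $g_1=R_u^2-|\x|^2$ for some $R_u>0$. It is \emph{regular} if, in addition, it has nonempty interior and $\nabla g_i\ne0$ on $\{g_i=0\}$ for each $i$.
\end{define}

\begin{assume}\label{as:osc}
The state is $\x=(q,y)\in\R^2$, and
\[
\dot q=y,\qquad \dot y=-U'(q),
\]
where $U$ is a polynomial of degree $2k\ge2$ with positive leading coefficient. For some $\alpha>0$, the density $\rho_0$ of $\mu_0$ satisfies $c\,e^{-C|\x|^\alpha}\le\rho_0(\x)\le C\,e^{-c|\x|^\alpha}$. We set $\gamma=\alpha/k$.
\end{assume}

Every nondegenerate Gaussian distribution qualifies, with $\alpha=2$.

\section{Lower Bounds and Nonconvergence}
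Assumption~\ref{as:osc} holds throughout this section. The flow preserves area and the energy $H=y^2/2+U(q)$. In particular, the state at time $t$ has density $\rho_t=\rho_0\circ\Phi_{-t}$.

\subsection{The occupation measure on vertical lines}
If $(v,w)$ is feasible for $\mathtt D_r$, then
\begin{equation}\label{eq:point}
-\cL v\ge w\ge\one_{\Xu}\ \text{ on }[0,T]\times\R^2,\qquad v(T,\cdot)\ge0.
\end{equation}
Our lower bounds use only these inequalities and the degree bound. Integration along trajectories gives
\begin{equation}\label{eq:red}
\int v(0,\cdot)\,d\mu_0-p^\star\ \ge\ \int_0^T\!\!\int_\R\Big(\int_\R|w-\one_{\Xu}|\,\rho_t(q,y)\,dy\Big)dq\,dt .
\end{equation}

An initial displacement $a$ produces velocities of order $a^k$. This suggests that $\rho_t(q,y)$ behaves like $\exp(-|y|^\gamma)$. For $k\ge2$, however, the flow winds the $q$-axis into a spiral, and the density is this large only near the spiral. The first lemma describes how the spiral meets a vertical line.

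\begin{lem}\label{lem:spiral}
Let $\mathcal K\subset(0,\infty)\times\R$ be compact. There is a constant $C_0$ such that, for all $(t,q)\in\mathcal K$ and $P\in\R$, some closed interval
\begin{equation}\label{eq:IP}
I_P\subset\big[P-C_0\br P^{1/2},\,P+C_0\br P^{1/2}\big]\quad\text{of length }1/\br P
\end{equation}
satisfies $|\Phi_{-t}(q,y)|\le C_0\br P^{1/k}$ for all $y\in I_P$.
\end{lem}

The second lemma shows that these short intervals control a polynomial in the whole complex plane.

\begin{lem}\label{lem:growth}
Let $A=2^J$ with $J\ge0$ an integer, and let $\rho\ge0$ be measurable on $\R$. Suppose that for every $|P|\le2A$ we have $\rho\ge\exp(-C_1\br P^\gamma)$ on an interval $I_P$ as in~\eqref{eq:IP}. Let $w$ be a univariate polynomial of degree at most $N$ with $\int|w|\rho\le1$, and put
\[
\tau=\sum_{j=0}^J2^{(\gamma-1)j}+\frac NA .
\]
Then, for all $z\in\mathbb C$,
\[
\log|w(z)|\le C\Big(\sum_{j=0}^J2^{\gamma j}\log\big(1+2^{-j}|z|\big)+N\log\big(1+|z|/A\big)+\tau(1+|z|)^{3/4}\Big),
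\]
where $C$ depends only on $\gamma,C_0,C_1$. In particular, $\log|w(z)|\le C\tau(1+|z|)$.
\end{lem}
Both lemmas are proved in Appendix~\ref{app:lower}.

\subsection{A lower bound on the error}
Take $A\asymp N^{1/\gamma}$ in Lemma~\ref{lem:growth}. On a bounded interval, a certificate of degree $N$ then has only the resolution of a polynomial of degree $O(\tau_\gamma(N))$. This limits how well it can approximate a jump.

\begin{thm}\label{thm:lower}
Under Assumption~\ref{as:osc}, if $\Xu$ is compact with nonempty interior, then
\[
p_r^\star-p^\star=d_r^\star-p^\star\ge c/\tau_\gamma(r).
\]
\end{thm}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

\subsection{Nonconvergence}
When $\gamma<1$, the obstruction needs no jump in the velocity direction. It even persists for polynomial costs. To state this, recall that~\cite{ccp} allows a positive polynomial weight $g$. Then $w-g$ replaces $w-1$ in $\mathtt D_r$, and $p^\star=\int g\one_{\Xu}\,d\mu$.

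\begin{thm}\label{thm:non}
Let Assumption~\ref{as:osc} hold with $\alpha<k$. Then $\inf_r d_r^\star>p^\star$ in each of the following cases.
\begin{enumerate}
\item[(a)] The weight is $1$, and $\Xu$ is any unsafe region, bounded or not, with $0<p^\star<T$.
\item[(b)] We have $k\ge2$ and $\Xu=\R^2$, and the weight is a positive polynomial $g(\x)$ with $\cL g\not\equiv0$.
\end{enumerate}
\end{thm}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

Everywhere else in the paper the weight is $1$.

\subsection{The cost of truncation}
One can return to the setting of~\cite{ccp} by conditioning $\mu_0$ on $\{|\x|\le R\}$. Let $\mathcal X$ be any compact semi-algebraic state space containing $\Xu$ and the resulting trajectories. Write $p^\star(R)$ for the expected unsafe time of this problem and $d_r^\star(R)$ for its SOS bound, with positivity required only on $\mathcal X$.

\begin{thm}\label{thm:trunc}
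Let Assumption~\ref{as:osc} hold with $\alpha<k$, and let $\Xu$ be compact with nonempty interior. There are $c,R_0>0$, independent of $\mathcal X$, such that for all $R\ge R_0$ and all $r$,
\[
d_r^\star(R)-p^\star(R)\ge c\min\{1,R^k/r\}.
\]
\end{thm}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

\section{Upper Bounds and the Sharp Rate}
\subsection{Convergence without state constraints}
We now allow any dimension, and replace compactness by the following condition.

\begin{assume}\label{as:lyap}
There are $W\in\R[\x]$, $\lambda\ge0$ and $\gamma\ge1$ such that $W-1-|\x|^2$ and $\lambda W\pm\cL W$ are SOS, and
\[
\int W^j\,d\mu_0\le(Cj)^{2j/\gamma}\qquad\text{for all integers }j\ge1 .
\]
\end{assume}

The SOS conditions give $W(\Phi_t\x)\le e^{\lambda|t|}W(\x)$, so the flow is defined for all times.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:lyap}, if $\Xu$ has a ball constraint, then $p_r^\star\downarrow p^\star$. If $\Xu$ is regular and $\mu_0$ has a locally bounded density, then
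\[
p_r^\star-p^\star\le C/\tau_\gamma(r).
\]
\end{thm}
\begin{proof}Given in Appendix~\ref{app:upper}.\end{proof}

The proof shows that every feasible point of $\mathtt P_r$ acts like a positive solution of the Liouville equation on functions whose frequencies are at most $c\,\tau_\gamma(r)$. It does not use an effective Positivstellensatz.

\subsection{The sharp rate for oscillators}
We can now establish~\eqref{eq:main}.

\begin{thm}\label{thm:sharp}
Under Assumption~\ref{as:osc}, for every $T>0$ and every regular $\Xu$,
\[
p_r^\star-p^\star=d_r^\star-p^\star\asymp
\begin{cases}r^{-(1-k/\alpha)},&\alpha>k,\\ 1/\log r,&\alpha=k,\\ 1,&\alpha<k.\end{cases}
\]
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $\alpha<k$ the upper bound follows from $d_r^\star\le T$. For $\alpha\ge k$, take $W=C'H+C''$, choosing first $C'$ and then $C''$ large. Then $W-1-|\x|^2$ is a sum of two nonnegative univariate polynomials, so it is SOS. Also $\cL W=0$. Finally, $W\le C(1+|\x|)^{2k}$ gives $\int W^jd\mu_0\le(Cj)^{2kj/\alpha}$. Hence Theorem~\ref{thm:upper} applies with $\gamma=\alpha/k$.
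\end{proof}

\section{Examples}
The following examples are consequences of the theorems and involve no numerical computation. In each one, $\mu_0$ is a nondegenerate Gaussian and $T>0$ is arbitrary.

\emph{Three oscillators.} Let $\Xu$ be the unit disc. Theorem~\ref{thm:sharp} gives the following table, in which $\varepsilon$ is small.
\begin{center}
\begin{tabular}{lll}
\hline
System & Error at order $r$ & Order needed for error $\varepsilon$\\
\hline
$\ddot q+q=0$ & $\Theta(r^{-1/2})$ & $\Theta(\varepsilon^{-2})$\\
$\ddot q+q+q^3=0$ (Duffing) & $\Theta(1/\log r)$ & $\exp(\Theta(1/\varepsilon))$\\
$\ddot q+q+q^5=0$ & $\Theta(1)$ & no order suffices\\
\hline
\end{tabular}
\end{center}

\emph{A wall.} For the third system, take $\Xu=\{q\ge1\}$. Conservation of energy gives $|q(t)|\le C(1+|\x(0)|)$, so the position has sub-Gaussian tails and its law is determined by its moments. The hierarchy nevertheless fails, by Theorem~\ref{thm:non}(a). By part (b) with $g=1+q^2$, it does not even recover $\mathbb E\int_0^Tq(t)^2dt$.

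\emph{A thin region.} For the same system, take $\Xu=[-1,1]\times[-\delta,\delta]$, so that $p^\star\le C\delta$. For $t\in[T/2,T]$ and $|q|\le1$, estimate~\eqref{eq:entire} in Appendix~\ref{app:lower} gives $1\le w(t,q,0)\le C\int w\rho_t\,dy$ for every feasible $w$. Hence $d_r^\star\ge c$, with $c$ independent of $r$ and $\delta$. The limit of the hierarchy can therefore exceed $p^\star$ by an arbitrarily large factor.

\emph{The Lorenz system.} For $W=1+|\x|^2$ the cubic terms of $\cL W$ cancel, and Assumption~\ref{as:lyap} holds with $\gamma=2$. The error is $O(r^{-1/2})$ for every regular unsafe region.

\section{Conclusion}
For polynomial oscillators with Gaussian initial states and regular unsafe regions, the convergence theorem of~\cite{ccp} survives the removal of compactness exactly up to quartic potentials. At that threshold the required order is exponential in the inverse accuracy. Beyond it, polynomial certificates of every degree leave a fixed gap. Our lower bounds concern conservative systems with one degree of freedom, and the constants are not explicit. We leave open the corresponding threshold for damped systems and the performance of rational certificates.

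\appendices
\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:spiral}]
If $k=1$, the flow is affine and we may take $I_P=[P,P+1/\br P]$. For bounded $P$ the same choice works for every $k$, after enlarging $C_0$. The reflection $(q,y,U(\cdot))\mapsto(-q,-y,U(-\,\cdot))$ exchanges the two signs of $P$. So let $k\ge2$ and let $P$ be large and positive. All estimates below are uniform on $\mathcal K$.

For large $y$, put $s=y^{-1/k}$. Let $q(\cdot)$ be the position along the trajectory starting at $(q,y)$, and set $Z(\sigma)=s\,q(-s^{k-1}\sigma)$. Then
\[
Z''=-U_s'(Z),\qquad Z(0)=sq,\qquad Z'(0)=-1,\qquad\text{where }U_s(Z)=s^{2k}U(Z/s).
\]
The function $U_s(Z)$ is a polynomial in $(s,Z)$, and $U_0$ is a positive multiple of $Z^{2k}$. At $s=0$ the solution is periodic and $Z'$ has simple zeros. By the implicit function theorem, two consecutive zeros continue for small $s$ to zeros $\sigma_1$ and $\sigma_1+\Pi$. These depend smoothly on $(s,q)$, and $\Pi\asymp1$.

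A solution is even about each zero of $Z'$. Hence $Z$ is $2\Pi$-periodic, $Z'$ vanishes on $\sigma_1+\Pi\mathbb Z$, and $Z$ and $Z''$ are uniformly bounded. We record that the original trajectory has period $2\Pi s^{k-1}$, which tends to zero as $y\to\infty$.

Now $\Phi_{-t}(q,y)=(Z(\sigma_*)/s,\,-yZ'(\sigma_*))$, where $\sigma_*=ty^{1-1/k}$. Define $\phi(y)=(\sigma_*-\sigma_1)/\Pi$. The preceding paragraph gives
\begin{equation}\label{eq:back}
|\Phi_{-t}(q,y)|\le Cy^{1/k}+Cy\operatorname{dist}(\phi(y),\mathbb Z).
\end{equation}
Since $ds/dy=O(y^{-1-1/k})$, we have
\[
\phi'(y)=\frac{t(1-1/k)}{\Pi}\,y^{-1/k}+O(y^{-2/k})\asymp y^{-1/k}.
\]
Thus $\phi(y_*)\in\mathbb Z$ for some $y_*\in[P,P+CP^{1/k}]$. On $I_P=[y_*,y_*+1/\br P]$ we have $\operatorname{dist}(\phi,\mathbb Z)\le1/P$. The claim follows from~\eqref{eq:back} and $1/k\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
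Assume $w\ne0$ and let $u=\log|w|$, a subharmonic function.

\emph{Step 1: a local estimate.} For $P\in\R$, let $\Delta_P$ be the closed complex disc with center $P$ and radius $\varrho_P=2C_0\br P^{1/2}$. We claim that, with $\theta_P=c/\log\br P\in(0,1)$,
\begin{equation}\label{eq:two}
u(P)\le\theta_PC_2\br P^\gamma+(1-\theta_P)\max_{\Delta_P}u\qquad\text{for }|P|\le2A .
\end{equation}
By Markov's inequality, the closed set
\[
E=\{y\in I_P:\ |w(y)|\le2\br P\exp(C_1\br P^\gamma)\}
\]
has measure at least $1/(2\br P)$. On $E$ we have $u\le u_1:=C_2\br P^\gamma$. Let $u_2=\max_{\Delta_P}u$. If $u_2\le u_1$, then~\eqref{eq:two} is immediate, so suppose $u_2>u_1$.

Rescale $\Delta_P$ to the unit disc. Then $E$ becomes a set $E'\subset[-1/2,1/2]$ of measure $\epsilon\ge1/(2\varrho_P\br P)$. Consider the Green potential
\[
G(z)=\frac1\epsilon\int_{E'}\log\Big|\frac{1-sz}{z-s}\Big|\,ds .
\]
It is continuous on the closed disc, harmonic off $E'$, and zero on the circle. Moreover, $G(0)\ge\log2$ and $G\le G_*:=1+\log(4/\epsilon)\le C\log\br P$. The maximum principle gives $u\le u_2-(u_2-u_1)G/G_*$. Evaluating at the center proves~\eqref{eq:two}.

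\emph{Step 2: a barrier.} For $\operatorname{Im}z\ge0$, define
\[
B(z)=\sum_{j=0}^J2^{\gamma j}\log|1-iz/2^j|+N\log|1-iz/A|+\tau\operatorname{Re}(1-iz)^{3/4}+\tau b,
\]
and set $B(\bar z)=B(z)$. The constant $b\ge1$ is chosen below. The logarithmic terms are nonnegative, and $B$ has the following properties.
\begin{itemize}
\item It is harmonic off $\R$ and $2\tau$-Lipschitz on $\mathbb C$.
\item It satisfies $B(z)\ge\tau(c\br z^{3/4}+b)$, because $|\arg(1-iz)|\le\pi/2$ in the upper half-plane.
\item On $\R$, each term is even and nondecreasing in $|z|$.
\item For real $|P|\le2A$, it satisfies $B(P)\ge c\br P^\gamma$. When $|P|\ge1$, this follows from the term with $2^j\le|P|\le2^{j+1}$.
\end{itemize}
Since $\varrho_P/\theta_P\le C\br P^{1/2}\log\br P$, we can fix $b$, independently of $N$ and $J$, so that $4\varrho_P/\theta_P\le c\br P^{3/4}+b$ for all $P$. The first two properties then give
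\begin{equation}\label{eq:osc}
\max_{\Delta_P}B\le(1+\theta_P/2)B(P).
\end{equation}

\emph{Step 3: comparison.} Let $M=\sup_\R u/B$. If $M\le0$, then $w$ is a constant of modulus at most one, and we are done. Otherwise, since $u=O(\log|z|)$ at infinity, the supremum is attained at some $P\in\R$. The maximum principle in each half-plane gives $u\le MB$ on $\mathbb C$.

If $|P|\le2A$, then~\eqref{eq:two} and~\eqref{eq:osc} give
\[
MB(P)\le\theta_PC_2\br P^\gamma+(1-\theta_P/2)MB(P),
\]
so $M\le2C_2\br P^\gamma/B(P)\le C$.

If $s=|P|/A>2$, we use the Chebyshev growth bound $|w(P)|\le(2s)^N\max_{[-A,A]}|w|$. It gives $M(B(P)-B(A))\le N\log(2s)$. On the other hand,
\[
B(P)-B(A)\ge\frac N2\log\frac{1+s^2}2\ge\frac N4\log(2s).
\]
As $B(P)>B(A)$, it follows that $M\le4$. In both cases $u\le CB$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:trunc}]
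By cylindrical decomposition of $\Xu$, there are a compact interval $\mathcal I$ of positive length and $\delta\in(0,1]$ with the following property. For each $q\in\mathcal I$ there is $y_0$, with $|y_0|\le C$, such that $\one_{\Xu}(q,\cdot)$ equals $1$ on $(y_0-\delta,y_0)$ and $0$ on $(y_0,y_0+\delta)$.

Let $(t,q)\in\mathcal K=[T/2,T]\times\mathcal I$ and $\rho=\rho_t(q,\cdot)$. By Lemma~\ref{lem:spiral} and the lower bound on $\rho_0$, the hypothesis of Lemma~\ref{lem:growth} holds for every $A$, uniformly on $\mathcal K$. Also $\rho\ge c$ on $[y_0-\delta,y_0+\delta]$, and $\int\one_{\Xu}(q,y)\rho(y)\,dy\le C$. We claim that every polynomial $w(y)$ of degree at most $N=2r$ satisfies
\begin{equation}\label{eq:jump}
\int|w(y)-\one_{\Xu}(q,y)|\,\rho(y)\,dy\ge c/\tau,
\end{equation}
where $\tau\ge1$ is as in Lemma~\ref{lem:growth}.

We may assume that the left side is at most one. Then $\int|w|\rho\le C$, so $|w|\le e^{C\tau}$ on the disc $|z-y_0|\le2\delta$. For even $l\ge2$, the Taylor polynomial of $w$ at $y_0$ of degree $l-2$ therefore differs from $w$ by at most $e^{C\tau}2^{2-l}$ on $[y_0-\delta,y_0+\delta]$.

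We now use the classical duality bound for $L^1$ approximation. The function $\operatorname{sgn}\sin(l\arccos s)$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $l-2$. For even $l$, its integral over either half of $[-1,1]$ has modulus $\tan(\pi/2l)$. Hence a unit step at $0$ has $L^1$ distance at least $\pi/2l$ from those polynomials. After rescaling,
\[
\int_{y_0-\delta}^{y_0+\delta}|w-\one_{\Xu}|\,dy\ge\delta\Big(\frac\pi{2l}-e^{C\tau}2^{3-l}\Big).
\]
Taking an even $l\in[C'\tau,C'\tau+2]$ with $C'$ large proves~\eqref{eq:jump}.

For Theorem~\ref{thm:lower}, let $A$ be the least power of two with $A^\gamma\ge N$. Then $\tau\le C\tau_\gamma(r)$. Integrate~\eqref{eq:jump} over $\mathcal K$ and apply~\eqref{eq:red}.

For Theorem~\ref{thm:trunc}, inequality~\eqref{eq:red} holds with the conditioned density, because $\mathcal X$ contains all trajectories. For large $R$, the conditioned initial density lies between $\rho_0$ and $2\rho_0$ on $\{|\x|\le R\}$. The argument above thus applies, with constants independent of $R$, whenever $C_0\br{2A}^{1/k}\le R$. We can take $A\asymp R^k$. Since $\gamma<1$, this gives $\tau\le C(1+r/R^k)$, as required.
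\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Since $\gamma<1$, we may let $J\to\infty$ in Lemma~\ref{lem:growth}. With $\beta=\max\{\gamma,3/4\}<1$, we obtain
\begin{equation}\label{eq:entire}
|w(z)|\le\exp\big(C(1+|z|)^\beta\big)\int|w(y)|\,\rho_t(q,y)\,dy
\end{equation}
for polynomials $w$ of every degree. The constant is locally uniform in $(t,q)\in(0,\infty)\times\R$.

Let $h=\one_{\Xu}$ in case (a) and $h=g$ in case (b). Put $V(t,\x)=\int_0^{T-t}h(\Phi_s\x)\,ds$. By conservation of energy, $|V|\le C(1+|\x|)^K$ for some integer $K$, with $K=0$ in case (a). In the sense of distributions on $(0,T)\times\R^2$,
\begin{equation}\label{eq:transport}
\partial_tV+y\,\partial_qV-U'(q)\,\partial_yV=-h .
\end{equation}
This is clear for smooth $h$, and follows in general by approximation in $L^1_{\rm loc}$.

Suppose that feasible polynomials $v_j$ have objective values tending to $p^\star$. Each $v_j-V$ is nonincreasing along trajectories and nonnegative at time $T$. Hence
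\[
\int|v_j-V|\,d\mu\le T\Big(\int v_j(0,\cdot)\,d\mu_0-p^\star\Big)\longrightarrow0 .
\]
Along a subsequence, $v_j(t,q,\cdot)\to V(t,q,\cdot)$ in $L^1(\rho_t(q,y)\,dy)$ for almost every $(t,q)$. By~\eqref{eq:entire} and Montel's theorem, $V(t,q,\cdot)$ then agrees almost everywhere with an entire function of order at most $\beta<1$. This function is $O((1+|y|)^K)$ on $\R$. Divide it by $(z\pm i)^K$ and apply the Phragm\'en--Lindel\"of principle in each half-plane. It follows that the function is a polynomial of degree at most $K$. Thus $\partial_y^{K+1}V=0$.

\emph{Case (a).} Here $\partial_yV=0$. Differentiating~\eqref{eq:transport} in $y$ gives $\partial_qV=-\partial_yh$, and differentiating again gives $\partial_y^2h=0$. Since $h$ is bounded, $\partial_yh=0$. So $\partial_qV=0$, and~\eqref{eq:transport} gives $\partial_qh=0$. Therefore $h$ is constant almost everywhere, which contradicts $0<p^\star<T$.

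\emph{Case (b).} Here $V$ is smooth, so $V=\sum_{i=0}^Ka_i(t,q)y^i$ with smooth $a_i$. Write $g=\sum_ib_i(q)y^i$ and set $a_i=0$ for $i>K$. The coefficient of $y^{i+1}$ in~\eqref{eq:transport} gives
\[
\partial_qa_i=-\partial_ta_{i+1}+(i+2)U'a_{i+2}-b_{i+1}.
\]
By downward induction, each $a_i$ is a polynomial in $q$ of degree bounded independently of $t$. Thus all $V(t,\cdot)$ lie in one finite-dimensional space of polynomials. So do the derivatives $\partial_t^{j+1}V(T,\cdot)=(-1)^{j+1}\cL^jg$.

Consequently $S(\cL)g=0$ for some nonzero univariate polynomial $S$. On a trajectory of period $\varpi$, the $j$th Fourier coefficient of $t\mapsto g(\Phi_t\x)$ vanishes unless $S(2\pi ij/\varpi)=0$. Hence $g$ is constant on every trajectory of sufficiently small period. By the proof of Lemma~\ref{lem:spiral}, this includes all trajectories through points with $|q|<1$ and $y$ large. So $\cL g$ vanishes on an open set, and therefore identically. This is a contradiction.
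\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
We work under Assumption~\ref{as:lyap}, with a ball constraint. Fix a feasible point of $\mathtt P_r$; no constant below depends on this choice. Write $\z=(t,\x)$ and $e_\xi(\z)=e^{i\xi\cdot\z}$. The letter $\Gamma$ denotes any of $\widetilde\Lambda,\widehat\Lambda,\Lambda_T$, where $\Lambda_T$ acts on $\R[t,\x]$ after setting $t=T$. The \emph{generators} of $\Gamma$ are $1$ and the constraint polynomials in its cone. We extend all functionals complex-linearly.

\begin{lem}\label{lem:mom}
We have $\Gamma(1)\le C$. Moreover, $\Gamma(z_l^{2j})\le(Cj)^{2j/\gamma}$ for every coordinate $z_l$ and all $1\le j\le cr$.
\end{lem}
\begin{proof}
Testing~\eqref{eq:liou} with $1$ and $T-t$ gives $\Lambda_T(1)=1$ and $\Lambda(1)=T$. Choose a polynomial $\vartheta(t)$ with $\vartheta\ge1$ and $-\vartheta'-\lambda\vartheta\ge1$ on $[0,T]$. A close $C^1$ approximation of $2e^{(\lambda+1)(T-t)}$ will do. For $v=(\vartheta W)^j$,
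\[
-\cL v-W^j=\big[j\vartheta^{j-1}(-\vartheta'-\lambda\vartheta)-1\big]W^j+j\vartheta^jW^{j-1}(\lambda W-\cL W).
\]
Each term is a polynomial in $t$ that is nonnegative on $[0,T]$, multiplied by an SOS. By the Markov--Luk\'acs theorem, the right side lies in $Q_{2r}$ when $j\le cr$. So~\eqref{eq:liou} gives
\[
\Lambda_T(W^j)+\widetilde\Lambda(W^j)+\widehat\Lambda(W^j)\le\vartheta(0)^j\int W^jd\mu_0 .
\]
Finally, $W^j-x_l^{2j}$ is SOS and $T^{2j}-t^{2j}\in Q_{2r}$.
\end{proof}

The next lemma introduces a bandwidth $m=m(r)\to\infty$. We write $X\approx Y$ if $X-Y=O(m^{-M})$ for every $M$. We write $X\lessapprox Y$ if $X\le Y+O(m^{-M})$ for every $M$.

\begin{lem}\label{lem:four}
There are $m\asymp\tau_\gamma(r)$, finitely supported signed measures $\nu_\Gamma$ with $\int d\nu_\Gamma=\Gamma(1)$, and complex polynomials $E_\xi$ of degree at most $r/3$ with $E_0=1$, such that the following holds. The measure $\nu_{\Lambda_T}$ is supported on $\{t=T\}$. For each fixed polynomial $G$, uniformly in $|\xi|,|\xi'|\le m$,
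\begin{align}
\int Ge_{\xi-\xi'}\,d\nu_\Gamma&\approx\Gamma\big(GE_\xi\overline{E_{\xi'}}\big),\label{eq:f1}\\
\int e_\xi\,d\nu_{\Lambda_T}-\int\cL e_\xi\,d(\nu_{\widetilde\Lambda}+\nu_{\widehat\Lambda})&\approx\int e_\xi(0,\cdot)\,d\mu_0 .\label{eq:f2}
\end{align}
\end{lem}
\begin{proof}
\emph{Step 1: the measures.} Let $K\ge n+1$ be a power of two. Let $D=\lfloor c'r\rfloor$, with $c'$ so small that $KD\le r$ and Lemma~\ref{lem:mom} applies for $j\le KD$. The parameter $a>0$ is fixed in Step~3.

Choose real nodes $s_0,\dots,s_D$ maximizing $\prod_{i<j}|s_i-s_j|\prod_ie^{-a|s_i|}$, and let $\ell_i$ be their Lagrange polynomials. By maximality, $P_i=e^{a|s_i|}\ell_i$ satisfies $|P_i(s)|\le e^{a|s|}$ on $\R$. It follows that
\[
|P_i(s)|\le e\max_{0\le j\le D}(2ea|s|/j)^j,
\]
where the term $j=0$ is read as $1$. For $a|s|\le D$, take $j=\lfloor a|s|\rfloor$. For $a|s|>D$, take $j=D$ and apply the Chebyshev growth bound on $[-D/a,D/a]$.

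Thus $e^K\sum_{j=0}^D(2eas/j)^{jK}-P_i(s)^K$ is a nonnegative univariate polynomial, and hence an SOS. For a sufficiently large constant $C_*$, Lemma~\ref{lem:mom} gives
\[
\Gamma\big(P_i(z_l)^K\big)\le C(D+1)\,\Omega^K,\qquad\Omega:=\sup_{j\ge0}\big(C_*a\,j^{1/\gamma-1}\big)^j .
\]
Repeated use of the Cauchy--Schwarz inequality gives $|\Gamma(F_1\cdots F_K)|\le\prod_l\Gamma(F_l^K)^{1/K}$ for real polynomials $F_l$ of degree at most $D$.

Let $\nu_\Gamma$ give mass $\Gamma(\prod_{l=0}^n\ell_{i_l}(z_l))$ to the point $(s_{i_0},\dots,s_{i_n})$. For $\Lambda_T$, perform this construction in $\x$ alone and place the measure at $t=T$. By Lagrange interpolation, $\nu_\Gamma$ represents $\Gamma$ on $\R[\z]_D$. The preceding estimates give
\begin{equation}\label{eq:var}
\int e^{a|\z|}\,d|\nu_\Gamma|\le\mathcal V:=C(D+1)^{n+2}\,\Omega^{n+1}e^{aT}.
\end{equation}
Since $\int|\x|^jd\mu_0\le(Cj)^{j/\gamma}$, expanding the exponential also gives $\int e^{a|\x|}d\mu_0\le2\Omega\le\mathcal V$.

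\emph{Step 2: the polynomials.} Put $b=a/3$ and expand
\[
\exp(ibs\operatorname{artanh}u)=\sum_{j\ge0}\pi_j(s)u^j,\qquad|u|<1 .
\]
Each $\pi_j$ is a polynomial of degree at most $j$. Since $|\operatorname{Im}\operatorname{artanh}u|<\pi/4$, Cauchy's estimate gives $|\pi_j(s)|\le e^{b|s|}$ for real $s$. Differentiating the expansion in $s$ gives $\pi_j'=ib\sum_{l\le j,\ l\text{ odd}}\pi_{j-l}/l$. Hence $|\pi_j'(s)|\le bje^{b|s|}$. For $\xi\ne0$, define
\[
E_\xi(\z)=\sum_{j\le D/3}\pi_j(\xi\cdot\z/|\xi|)\,\tanh^j(|\xi|/b).
\]
The untruncated series equals $e_\xi$. So, for $|\xi|\le m$,
\begin{equation}\label{eq:err}
|E_\xi-e_\xi|+|\nabla(E_\xi-e_\xi)|\le\delta\,e^{b|\z|},\qquad\delta:=(1+b)\sum_{j>D/3}j\tanh^j(m/b).
\end{equation}

\emph{Step 3: the parameters.} If $\gamma=1$, take $a=1/C_*$ and $m=(b/4)\log D$. Then $\Omega=1$ and $\tanh(m/b)\le1-D^{-1/2}$. Hence $\delta\mathcal V\le Ce^{-c\sqrt D}$.

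If $\gamma>1$, take $a=(\epsilon D)^{1-1/\gamma}/C_*$ and $m=b/2$, where $(n+1)\epsilon=(\log2)/6$. Then
\[
\Omega=\sup_j(\epsilon D/j)^{j(1-1/\gamma)}\le e^{\epsilon D},\qquad\tanh(m/b)<1/2,\qquad aT=o(D).
\]
Hence $\delta\mathcal V\le Ce^{-cD}$.

In both cases $m\asymp\tau_\gamma(r)$, $\delta\mathcal V\approx0$, and $b\ge c$. A fixed polynomial is thus bounded by $Ce^{b|\z|}$. By~\eqref{eq:err}, both $|G(E_\xi\overline{E_{\xi'}}-e_{\xi-\xi'})|$ and $|\cL(E_\xi-e_\xi)|$ are at most $C\delta e^{a|\z|}$. For large $r$, the polynomials $GE_\xi\overline{E_{\xi'}}$ and $\cL E_\xi$ have degree at most $D$. Now~\eqref{eq:var} gives~\eqref{eq:f1}. Together with~\eqref{eq:liou} for $v=E_\xi$, it also gives~\eqref{eq:f2}.
\end{proof}

We next smooth these measures. Equation~\eqref{eq:f1} with $G=1$ and $\xi'=\xi$ gives $\Gamma(|E_\xi|^2)\le C$. Taking $\xi'=0$ and using Cauchy--Schwarz, we get
\[
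\Big|\int\z^\beta e_\xi\,d\nu_\Gamma\Big|\le C_\beta\qquad(|\xi|\le m)
\]
for each fixed multi-index $\beta$ and all large $r$. Let $\psi$ be a real, even, smooth function supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Define a real Schwartz function $\varphi_\Gamma$ by
\[
\int e_\xi\,\varphi_\Gamma\,d\z=\psi(\xi/m)\int e_\xi\,d\nu_\Gamma .
\]
Each $\xi$-derivative of the right side is bounded uniformly in $r$. Fourier inversion therefore gives
\begin{equation}\label{eq:dens}
|\varphi_\Gamma(\z)|\le C_M\,m^{n+1}(1+|\z|)^{-M}\qquad\text{for every }M .
\end{equation}
Write $\Gamma[F]=\int F\varphi_\Gamma\,d\z$ and $\Lambda[F]=\widetilde\Lambda[F]+\widehat\Lambda[F]$. For every polynomial $G$,
\begin{equation}\label{eq:same}
\Gamma[Ge_\xi]=\int Ge_\xi\,d\nu_\Gamma\qquad(|\xi|<m/2).
\end{equation}
In particular, $\Gamma[1]=\Gamma(1)$.

Call a real function $F$, which may depend on $m$, \emph{slow} if
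\[
F=F_0+F_1,\qquad F_0=\int_{|\xi|\le m/5}e_\xi\,d\sigma(\xi),\qquad\|F_1\|_{C^1}\approx0,
\]
where the complex measure $\sigma$ has total variation bounded by a fixed power of $m$. Constants are slow, and so are finite sums of slow functions. We need two further classes, in which $\z'$ denotes any subset of the coordinates.
\begin{enumerate}
\item[(S1)] A fixed smooth function of $\z'$ is slow if it and all its derivatives are integrable. Indeed, its Fourier transform decays rapidly.
\item[(S2)] Let $F$ be a real superposition, with bounded total mass, of waves $A(\z')e^{i\Psi(\z')}$. Suppose that the amplitudes are supported in a fixed compact set and satisfy $|\partial^\beta A|\le C_\beta m^{M_0}$, with $M_0$ fixed. Suppose that on this set the real phases satisfy $|\nabla\Psi|\le m/10$ and $|\partial^\beta\Psi|\le C_\beta m$. Then $F$ is slow. Indeed, for $|\xi|\ge m/5$ the phase $\Psi-\xi\cdot\z'$ has gradient of norm at least $|\xi|/2$ and derivatives $O(|\xi|)$. Repeated integration by parts gives $\widehat F(\xi)=O(m^{M_0}|\xi|^{-M})$ for every $M$.
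\end{enumerate}

\begin{lem}\label{lem:slow}
Let $F$ be slow.
\begin{enumerate}
\item[(i)] If $G$ is a fixed odd power of a generator of $\Gamma$, then $0\lessapprox\Gamma[GF^2]$.
\item[(ii)] If $F(T,\cdot)=0$, then $-\Lambda[\cL F]\approx\int F(0,\cdot)\,d\mu_0$.
\item[(iii)] Let $G\in\{t(T-t),g_1\}$ be a generator of $\Gamma$. Let $\eta$ be a fixed smooth function of the same variables as $G$, equal to $0$ near $\{G\ge0\}$ and to $1$ outside a compact set. Then $\Gamma[\eta F]\approx0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By~\eqref{eq:dens}, then~\eqref{eq:same} and~\eqref{eq:f1},
\[
\Gamma[GF^2]\approx\Gamma[G|F_0|^2]\approx\Gamma\Big(G\,\Big|\int E_\xi\,d\sigma\Big|^2\Big)\ge0 .
\]

(ii) Integrate~\eqref{eq:f2} against $\sigma$. By~\eqref{eq:dens} and~\eqref{eq:same}, it remains to show that $\int F_0\,d\nu_{\Lambda_T}\approx0$. This measure is supported on $\{t=T\}$, and the function $(t,\x)\mapsto F_0(T,\x)$ has frequencies of norm at most $m/5$. Hence
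\[
\int F_0\,d\nu_{\Lambda_T}=\Lambda_T[F_0(T,\cdot)]=-\Lambda_T[F_1(T,\cdot)]\approx0 .
\]

(iii) By (S1), both $\eta=1-(1-\eta)$ and $\eta_1=\eta\,(-G)^{-n-1/2}$ are slow. Since $G^{2n+1}\eta_1^2=-\eta^2$, part (i) gives $\Gamma[\eta^2]\lessapprox0$. Now apply (i), with generator $1$, to $m^M\eta\pm m^{-M}F$. This gives
\[
2|\Gamma[\eta F]|\lessapprox m^{-2M}\Gamma[F^2].
\]
By~\eqref{eq:dens}, $|\Gamma[F^2]|$ is bounded by a fixed power of $m$. Since $M$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: a majorant of the step function.} Let $\kappa$ be a real, even Schwartz function with $\int\kappa^2=1$, whose Fourier transform is supported in $[-1,1]$. Put
\[
S(s)=\int_{-\infty}^s\kappa^2=\frac12+s\int_0^1\kappa(\theta s)^2d\theta,\qquad h_0=(2S-1)(1-S)^2,\qquad h=(1+h_0)^2 .
\]
Then $h(0)=1$ and $|h(s)-\one_{[0,\infty)}(s)|\le C(1+|s|)^{-2}$. Moreover,
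\begin{equation}\label{eq:h}
h(s)-1=h_0(s)^2+4s\int_0^1\big(\kappa(\theta s)(1-S(s))\big)^2d\theta .
\end{equation}
Both $h_0(s)$ and $\kappa(\theta s)(1-S(s))$ have the form $\sum_{j\le3}s^j\int e^{i\omega s}d\sigma_j(\omega)$. The measures $\sigma_j$ are supported in $[-6,6]$ and have bounded mass, uniformly in $\theta\in[0,1]$.

\emph{Step 2: domination.} Choose smooth functions $\chi(\x),\eta(\x)\ge0$ with $\chi^2+\eta^2=1$, where $\chi$ has compact support and equals $1$ near $\{g_1\ge0\}$. Let $m'=c_0m$, with $c_0>0$ a small constant, and define
\[
w=\chi^2\prod_{i=1}^{n_u}h(m'g_i).
\]
By (S2), $w$ is slow and is also the square of a slow function, provided $c_0$ is small. Telescoping the product and using~\eqref{eq:h}, we get
\[
w-\chi^2=\sum_i\chi^2\big(h(m'g_i)-1\big)\prod_{j<i}h(m'g_j)=\sum_i\Big(F_i^2+g_i\int_0^1F_{i,\theta}^2\,d\theta\Big).
\]
Here $F_i$ and $F_{i,\theta}$ are slow by (S2), uniformly in $\theta$. Parts (iii) and (i) of Lemma~\ref{lem:slow} now give
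\begin{equation}\label{eq:dom}
\widetilde\Lambda(1)=\widetilde\Lambda[\chi^2]+\widetilde\Lambda[\eta^2]\approx\widetilde\Lambda[\chi^2]\lessapprox\widetilde\Lambda[w]\lessapprox\Lambda[w].
\end{equation}

\emph{Step 3: transport.} Define
\[
v(t,\x)=(T-t)\int_0^1w\big(\Phi_{\theta(T-t)}\x\big)\,d\theta .
\]
Then $\cL v=-w$ and $v(T,\cdot)=0$. Let $\zeta(t)$ be smooth, compactly supported, and equal to $1$ near $[0,T]$. The flow is smooth and defined for all times. Hence $\zeta v$, $\zeta'v$ and $\zeta w$ are superpositions of waves whose amplitudes are supported in a fixed compact set and whose phases have derivatives $O(m')$. For small $c_0$, these functions are slow by (S2).

The function
\[
-\cL(\zeta v)-w=(\zeta-1)w-\zeta'v
\]
is therefore slow, and it vanishes for $t$ in a fixed neighborhood of $[0,T]$. It is thus unchanged by multiplication with a suitable cutoff as in Lemma~\ref{lem:slow}(iii), for $G=t(T-t)$. Parts (iii) and (ii) of that lemma give
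\[
\Lambda[w]\approx-\Lambda[\cL(\zeta v)]\approx\int v(0,\cdot)\,d\mu_0=\int w\,d\mu .
\]
Combining this with~\eqref{eq:dom} and taking the supremum over feasible points, we obtain
\[
p^\star\le p_r^\star\lessapprox\int w\,d\mu .
\]

\emph{Step 4: the error.} The functions $w$ are uniformly bounded. As $r\to\infty$ they converge pointwise to $\one_{\Xu}$, including on the boundary, because $h(0)=1$. Dominated convergence gives $p_r^\star\to p^\star$. The sequence is nonincreasing by construction.

For the rate, note that
\[
|w-\one_{\Xu}|\le C\chi^2\sum_i(1+m'|g_i|)^{-2}.
\]
If $\Xu$ is regular, the set $\{\x\in\operatorname{supp}\chi:|g_i(\x)|\le s\}$ has volume at most $Cs$ for all $s>0$. If $\mu_0$ has a locally bounded density, so does the $\x$-marginal of $\mu$. Summing over dyadic ranges of $m'|g_i|$ gives
\[
\int|w-\one_{\Xu}|\,d\mu\le C/m'\le C/\tau_\gamma(r).\qedhere
\]
\end{proof}

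\end{document}
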